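# Rigidity of Ceteris Paribus Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukhin (2018) generalizes the asymptotic regression coefficient of one estimator on another to a policy sensitivity, in which a Riemannian metric decides how a control parameter is moved. We ask how much of this freedom survives the ceteris paribus requirement that moving a feature of some variables leave the conditional distribution of the others unchanged. We work in the nonparametric model on a cube, with metrics that depend continuously on the distribution. If the requirement holds throughout the model for each of three variables, then every policy sensitivity to a feature of one of them equals the information sensitivity. We determine all families of groups of variables that have this effect. For three variables and metrics whose gradient operator is Lipschitz in Hellinger distance, we prove that a departure of size $\delta$ from information geometry forces a violation of ceteris paribus of order at least $\delta^2$ at a nearby distribution. The exponent is sharp.

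## 1. Introduction

A counterfactual has to say what is changed and what is held fixed. In much of distributional policy analysis, the marginal distribution of the policy variables is changed and the conditional distribution of everything else is held fixed. Examples are Stock (1989) [19], DiNardo, Fortin and Lemieux (1996) [10], and Chernozhukov, Fernández-Val and Melly (2013) [7].

Mukhin (2018) [16] gives a geometric answer. The researcher chooses a control functional $\nu$ and a *policy metric* $g$ that prices deviations from the sampling distribution $P$. The distribution is then moved along the gradient of $\nu$. This gradient is the score $K_P\tilde\nu$, where $\tilde\nu$ is the influence function and $K_P$ is the *gradient operator* of the metric. The effect on a target functional $\psi$ is the policy sensitivity $S$. Under the information metric it reduces to the coefficient $\Lambda$ of Gentzkow and Shapiro (2015) [12] and Andrews, Gentzkow and Shapiro (2017) [1]:

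$$
S(\psi,\nu)=\frac{\langle\tilde\psi,K_P\tilde\nu\rangle_P}{\langle\tilde\nu,K_P\tilde\nu\rangle_P},
\qquad
\Lambda(\psi,\nu)=\frac{\langle\tilde\psi,\tilde\nu\rangle_P}{\langle\tilde\nu,\tilde\nu\rangle_P}.
$$

The Monte Carlo example of [16] combines the two answers. It moves median education under three policy metrics, holds the distribution of income given education fixed, and finds three sensitivities different from $\Lambda$. This paper determines how far that combination extends when more than one variable can serve as a control.

Let $X=(X_1,\dots,X_d)$, and call a nonempty set $A\subset\{1,\dots,d\}$ a *group*. A *control of group $A$* is a functional whose influence function depends only on $x_A$, such as a moment of $X_A$ or a quantile of one of its components. A score $v$ is the sum of the marginal score $E[v\mid X_A]$ and the conditional score $v-E[v\mid X_A]$. The conditional distribution is therefore fixed to first order exactly when $v$ depends only on $x_A$.

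**Definition 1.** A policy metric is *ceteris paribus for $A$* if, at every $P$, the gradient of every control of group $A$ depends only on $x_A$.

The information metric is ceteris paribus for every group. We prove three converses in nonparametric models on $[0,1]^d$.

1. If a continuous policy metric is ceteris paribus for $X_1$, for $X_2$ and for $X_3$, then $S=\Lambda$ for every target and every control of one of these variables. Two variables do not suffice.

2. Given any family of groups, join two groups when neither contains the other. Ceteris paribus forces $S=\Lambda$ for all continuous metrics if and only if this graph is connected, it has at least three vertices, and no variable belongs to all the groups (Theorem 8). When only the last condition fails, Theorem 7 describes exactly the freedom that remains.

3. Suppose the gradient operator is $L$-Lipschitz in Hellinger distance. If at $P$ it is at distance $\delta$ from the multiples of the identity on controls of $X_1,X_2,X_3$, then ceteris paribus fails by at least $\delta^2/(2400L)$ at a nearby distribution (Theorem 10). The order $\delta^2$ is attained (Section 5.4).

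The first two results allow nonlocal metrics, as well as the policy measure metrics and Sobolev metrics mentioned in [16]. They also give the least favorable direction a justification that does not involve estimation.

The closest earlier results characterize the information metric by invariance. Chentsov (1982) [6] uses all Markov embeddings of finite sample spaces. Ay, Jost, Lê and Schwachhöfer (2015) [2] use sufficient statistics, Lê (2017) [15] uses monotonicity under statistics, and Bauer, Bruveris and Michor (2016) [4] use all diffeomorphisms. Dowty (2018) [11] uses independent replications and sufficient statistics in exponential families. Nagaoka (2023) [18] treats the co-metric, which is our gradient operator, and a strong invariance for all pairs of a Markov embedding and a left inverse.

These hypotheses compare lengths at different distributions. Ours compares no lengths, and asks only for three orthogonality relations at each distribution of one model. Accordingly, it determines the metric on the relevant marginal scores and up to a factor that may depend on $P$.

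That information geometry separates marginal from conditional changes is well known. See Diaconis and Zabell (1982) [9] for divergences, and Ay, van Oostrum and Datar (2025) [3] for gradients. Mukhin [17] develops the counterfactuals of [16] along paths. The contrast between two and three projections goes back to Davis (1955) [8] and Halmos (1969) [13], and Bondarenko et al. (2013) [5] study a related dichotomy for partially ordered systems of subspaces. Those results do not apply directly here, because three conditional expectations can have many common invariant subspaces, for instance under independence. We know of no earlier version of Theorems 7, 8 or 10.

Section 2 sets up the model and revisits the example of education and income. Section 3 classifies families of groups, and Section 4 proves the lower bound. Section 5 gives the examples that show sharpness. Three auxiliary lemmas are proved in Section 6.

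## 2. Econometric Introduction to Ceteris Paribus Metrics

Let $\mathcal P$ be the set of distributions on $[0,1]^d$ with a continuous, strictly positive density $p$. For a set $A$ of coordinates we use the following notation:

- $V_A$ is the space of square-integrable functions of $x_A$, and $\mathcal F_A$ is its subspace of polynomials. Thus $V_\emptyset$ consists of the constants, and $V_A\cap V_B=V_{A\cap B}$.
- $E_A$ is conditional expectation given $X_A$ under $P$.
- $[F]_A$ is the Lebesgue integral of $F$ over the coordinates outside $A$.

As in [16], a policy metric $g_P$ is a Hilbert inner product on a space of scores that is continuously included in $L^2_0(P)$. We take this space to be dense, since the model is nonparametric. The gradient $K_Pf$ of the moment $P\mapsto Pf$ is defined by $g_P(K_Pf,v)=\langle f,v\rangle_P$. The operator $K_P$, written $A^*$ in [16], is bounded and self-adjoint on $L^2(P)$ and satisfies

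$$
K_P1=0,\qquad \langle K_Pf,f\rangle_P>0\quad\text{for nonconstant }f. \tag{1}
$$

Conversely, every such operator defines a metric on the range of $K_P^{1/2}$. Definition 1 says that $K_PV_A\subset V_A$ for all $P$. Also, $S(\psi,\nu)=\Lambda(\psi,\nu)$ for all targets $\psi$ if and only if $\tilde\nu$ is an eigenvector of $K_P$.

**Assumption 2 (Continuity).** For every polynomial $f$, the map $P\mapsto K_Pf$ is continuous from the uniform norm on densities to the weak topology of $L^2(dx)$.

The main example in [16] is the policy measure metric $\int v^2\,dQ$, for which

$$
K_Pf=w\Big(f-\frac{P[wf]}{Pw}\Big),\qquad w=\frac{dP}{dQ}. \tag{2}
$$

It satisfies Assumption 2 if $Q$ is fixed and its density is bounded away from zero and infinity.

**2.1 Education and income.** A second control variable already restricts the metric at some distributions.

**Proposition 3.** *Let a metric satisfy Assumption 2 and be ceteris paribus for disjoint groups $A$ and $B$. If $X_A$ and $X_B$ are independent under $P$, then $K_P$ is a multiple of the identity on the centered functions in $V_A$.*

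*Proof.* Take $f,h\in\mathcal F_A$ and $0\ne k\in\mathcal F_B$, all centered under $P$. Let $K_t$ be the gradient operator at the density $p(1+thk)$. Since $K_tf\in V_A$ and $K_tk\in V_B$, the identity $\langle K_tf,k\rangle=\langle f,K_tk\rangle$ at this density reads

$$
t\,P[hK_tf]\,P[k^2]=t\,P[hf]\,P[kK_tk].
$$

Divide by $t$ and let $t\to0$. This gives $K_Pf=af$ with $a=P[kK_Pk]/P[k^2]$. Polynomials are dense, so the claim follows. $\square$

Suppose a metric prices changes in the distribution of education by a fixed policy measure and is ceteris paribus for education. By (2) and Proposition 3, it cannot also be ceteris paribus for income.

Other metrics do serve both variables, by exploiting their dependence (Section 5.2). A third variable rules these out. The proof below perturbs $P$ so that two high-frequency functions, one of each remaining variable, carry weak signals about the control. These functions take over the role of independence.

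## 3. Geometry of Control Groups

Assumption 2 holds throughout this section.

**Definition 4.** A family $\mathcal G$ of distinct groups is *connected* if the graph that joins two groups when neither contains the other is connected. Its *core* is $W=\bigcap_{A\in\mathcal G}A$.

Fix a metric that is ceteris paribus for every member of $\mathcal G$. Let $\overline{\mathcal G}$ consist of the intersections of nonempty subfamilies of $\mathcal G$. Then $K_PV_A\subset V_A$ for all $A\in\overline{\mathcal G}$, including $A=W$.

Call $A\in\overline{\mathcal G}\setminus\{W\}$ *scalar* if for every $P$ there is $a_P\in V_W$ such that

$$
K_Pf-a_Pf\in V_W\qquad\text{for all }f\in\mathcal F_A. \tag{3}
$$

Put $e=\sqrt{12}\,(x_i-\frac12)$ for some $i\in A\setminus W$. The only possible multiplier is $a_P=[eK_Pe]_W$, which is weakly continuous in $P$. Since $V_W$ is weakly closed, it suffices to verify (3) at polynomial densities.

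**3.1 Probes.** Fix a polynomial density $p$. Lemma 11 provides univariate polynomials $\xi,\xi^*$ such that

$$
\int_0^1\xi b=\int_0^1\xi^*b=0,\qquad \int_0^1\xi\xi^*b=\int_0^1b \tag{4}
$$

for all polynomials $b$ of degree at most $\deg p$. Write $\xi_y=\xi(x_y)$ and $\xi_y^*=\xi^*(x_y)$.

**Lemma 5 (Three groups).** *Let $A,B,C\in\overline{\mathcal G}\setminus\{W\}$ satisfy $A\cap C=B\cap C=W$ and $B\not\subset A$. Then $A$ is scalar.*

*Proof.* Choose $y\in B\setminus A$ and $z\in C\setminus W$. Then $y\notin A\cup C$ and $z\notin A\cup B$. Let $f,h\in\mathcal F_A$ satisfy $[h]_W=[fh]_W=0$. By (4),

$$
p_t=(p+t\,\xi_y^*h)(1+t\,\xi_z^*f)
$$

is a positive density for small $t$, and

$$
\int\xi_yp_t\,dx_y=t\,h\,(1+t\,\xi_z^*f),
\qquad
\int\xi_zp_t\,dx_z=t\int fp_t\,dx_z .
$$

Integrating further and using $A\cap C=W$, we obtain

$$
[\xi_yp_t]_C=0,\qquad [\xi_zp_t]_B=t\,[fp_t]_B,\qquad [\xi_yp_t]_A=t\,h .
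$$

Let $K_t$ and $\langle\cdot,\cdot\rangle_t$ refer to $p_t$. We have $K_t\xi_z\in V_C$, $K_t\xi_y\in V_B$ and $K_tf\in V_A$. The three identities give, in order,

$$
0=\langle K_t\xi_z,\xi_y\rangle_t
=\langle\xi_z,K_t\xi_y\rangle_t
=t\langle f,K_t\xi_y\rangle_t
=t\langle K_tf,\xi_y\rangle_t
=t^2\int hK_tf\,dx .
$$

Dividing by $t^2$ and letting $t\to0$ shows that

$$
\int hK_Pf\,dx=0\qquad\text{whenever }[h]_W=[fh]_W=0. \tag{5}
$$

Polynomials in $\mathcal F_W$ satisfy (3) for any multiplier in $V_W$. So let $f\ne0$ and $[f]_W=0$, and put $F=K_Pf$. For arbitrary $k\in\mathcal F_A$, apply (5) to

$$
h=[f^2]_W\,(k-[k]_W)-[fk]_W\,f .
$$

This shows that $[f^2]_W(F-[F]_W)-[fF]_Wf$ is orthogonal to every such $k$, and hence vanishes. The polynomial $[f^2]_W$ is positive almost everywhere. Therefore $F-[F]_W=\beta_ff$ for a function $\beta_f$ of $x_W$.

Suppose that $f$ and $f'$ are two such polynomials, linearly independent as functions of $x_{A\setminus W}$ for almost every $x_W$. Linearity of $K_P$ gives $\beta_f=\beta_{f+f'}=\beta_{f'}$. Any two such polynomials are each independent, in this sense, of a Legendre polynomial of high degree in a coordinate of $A\setminus W$. Hence $\beta_f=\beta_e=a_P$ for all $f$. $\square$

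**Lemma 6 (Propagation).** *Let $A,B\in\overline{\mathcal G}\setminus\{W\}$ with $B\not\subset A$. If $B$ is scalar, then $A$ is scalar with the same multiplier.*

*Proof.* Choose $y\in B\setminus A$ and $f,h\in\mathcal F_A$ with $[h]_W=0$. Put $p_t=p+t\,\xi_y^*h$, and let $a_t$ be the multiplier of $B$ at $p_t$. Then $[\xi_yp_t]_A=th$, and so $[\xi_yp_t]_W=0$.

It follows that $\xi_y$ and $a_t\xi_y$ are orthogonal to $V_W$ under $p_t$. So is $K_t\xi_y$, because $K_t$ is self-adjoint and preserves $V_W$. Thus (3) gives $K_t\xi_y=a_t\xi_y$, and

$$
t\int hK_tf\,dx=\langle K_tf,\xi_y\rangle_t=\langle f,a_t\xi_y\rangle_t=t\int h\,a_tf\,dx .
$$

In the limit, $K_Pf-a_Pf\in V_A$ is orthogonal in $L^2(dx)$ to every $h\in\mathcal F_A$ with $[h]_W=0$. It therefore belongs to $V_W$. $\square$

**3.2 Classification.**

**Theorem 7 (Structure of ceteris paribus metrics).** *Let $\mathcal G$ be a connected family of at least three groups, with core $W$. Let a policy metric on $\mathcal P$ satisfy Assumption 2. It is ceteris paribus for all members of $\mathcal G$ if and only if, for every $P$, the operator $K_P$ preserves $V_W$ and there is a bounded positive function $a_P(x_W)$ such that*

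$$
K_Pf=K_PE_Wf+a_P\,(f-E_Wf)\qquad\text{for all }A\in\mathcal G,\ f\in V_A. \tag{6}
$$

*Proof.* Sufficiency is immediate. For necessity, call the minimal members of $\overline{\mathcal G}\setminus\{W\}$ *atoms*. A member of $\overline{\mathcal G}$ either contains a given atom or meets it in $W$. By connectedness $W\notin\mathcal G$, so every member of $\mathcal G$ contains an atom. There are at least two atoms, since a single one would be contained in $W$.

We claim that some atom is scalar. If there are three atoms, apply Lemma 5 to them. Suppose there are exactly two, $A$ and $C$. If some $B\in\mathcal G\setminus\{A,C\}$ contains only one of them, say $A$, then Lemma 5 applies to $A,B,C$.

In the remaining case, every member of the nonempty family $\mathcal G\setminus\{A,C\}$ contains $A\cup C$. Since the core is $W$, the family $\mathcal G\cap\{A,C\}$ is also nonempty. No edge joins these two families, which contradicts connectedness. This proves the claim.

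Some member of $\mathcal G$ does not contain the scalar atom, and is scalar by Lemma 6. Applying Lemma 6 along edges shows that every member of $\mathcal G$ is scalar, with a common multiplier $a_P$.

Since $K_P$ is self-adjoint and preserves $V_W$, it commutes with $E_W$. Applying $I-E_W$ to (3) gives (6) for polynomials. In particular, with $\bar e=e-E_We$, we have $K_P(b\bar e)=a_Pb\bar e$ for $b\in\mathcal F_W$, and by approximation for every bounded $b(x_W)$. The function $\bar e$ is nonzero almost everywhere. Taking for $b$ the indicator of $\{a_P\le0\}$ or of $\{a_P>\|K_P\|\}$ shows that both sets are null. Now (6) extends to $V_A$ by continuity. $\square$

On scores $v\in V_A$ with $E_Wv=0$, the metric in (6) is $\int v^2a_P^{-1}\,dP$. On these scores the policy measure form of [16] is thus a consequence of ceteris paribus, and its likelihood ratio can depend only on the core variables.

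Call a nonempty family $\mathcal G$ *rigid* if every metric that satisfies Assumption 2 and is ceteris paribus for its members has $S(\psi,\nu)=\Lambda(\psi,\nu)$ for all $P$, all targets $\psi$, and all controls $\nu$ of a group in $\mathcal G$.

**Theorem 8 (Rigidity of sensitivity).** *A family is rigid if and only if it is connected, has at least three members and has empty core.*

*Proof.* Under these conditions $a_P$ is a constant, and (6) gives $K_P\tilde\nu=a_P\tilde\nu$. If the conditions fail, then the core is nonempty, or the family consists of two disjoint groups, or the family is disconnected. Sections 5.1–5.3 give metrics with $S\ne\Lambda$ in these three cases. $\square$

For instance, the families $\{1\},\{2\},\{3\}$ and $\{1,2\},\{1,3\},\{2,3\}$ and $\{1\},\{1,2\},\{3\}$ are rigid. A recursive ordering $\{1\}\subset\{1,2\}\subset\{1,2,3\}$ is not.

## 4. Sensitivity of Nearly Ceteris Paribus Metrics

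A researcher may accept a small change in the conditional distribution in exchange for a more suitable metric. This section bounds what can be gained.

Let $d\ge3$, and let the metric be defined on the model $\mathcal P_+$ of all almost everywhere positive densities. As in [16], identify $P$ with its root density $s=\sqrt p$, and a score $v$ with $vs\in L^2(dx)$. The gradient operator becomes a self-adjoint operator $\mathbf K_s$ on $L^2(dx)$ with $\mathbf K_ss=0$. Norms and inner products without a subscript refer to this space, so $\|s-s'\|$ is the Hellinger distance.

**Assumption 9 (Lipschitz policy geometry).** $\|\mathbf K_s-\mathbf K_{s'}\|\le L\|s-s'\|$ on $\mathcal P_+$.

This holds for (2) when the likelihood ratio $w$ is, up to normalization, a fixed function bounded away from zero and infinity. It does not cover a fixed measure $Q$.

Let $H_i(s)$ be the closed subspace of vectors $f(x_i)s$, with orthogonal projection $\Pi_i^s$. Let $H_i^0(s)$ be the orthogonal complement of $s$ in $H_i(s)$. Define the *leakage* and the *deviation* of the metric by

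$$
\ell(P)=\max_{i\le3}\big\|(I-\Pi_i^s)\mathbf K_s\Pi_i^s\big\|,
\qquad
\delta(P)=\min_{a\in\mathbb R}\max_{i\le3}\big\|(\mathbf K_s-aI)|_{H_i^0(s)}\big\| .
$$

Leakage is the largest norm of the conditional score produced by a control of unit asymptotic variance.

Deviation bounds the gap between the two sensitivities. Let $\nu$ be a control of $X_1$, $X_2$ or $X_3$, and let $\Delta$ be the squared correlation of $\tilde\psi$ and $\tilde\nu$. If $K_P\ge m>0$ on $L^2_0(P)$, then with the minimizing $a$,

$$
|S-\Lambda|
=\frac{|\langle\tilde\psi-\Lambda\tilde\nu,(K_P-aI)\tilde\nu\rangle_P|}{\langle\tilde\nu,K_P\tilde\nu\rangle_P}
\le\frac{\delta(P)}m\,\sqrt{1-\Delta}\;\frac{\|\tilde\psi\|_P}{\|\tilde\nu\|_P}.
$$

**Theorem 10 (Lower bound on leakage).** *Let $d\ge3$ and let Assumption 9 hold. Fix $P\in\mathcal P_+$ and $0<r\le1$. Let $\epsilon$ be the supremum of $\ell$ over the open Hellinger ball of radius $r$ around $P$. Then*

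$$
\delta(P)\le 6Lr+\frac{97\,\epsilon}{r}. \tag{7}
$$

*In particular, if $\delta(P)>0$, then some $P'$ within Hellinger distance $\delta(P)/(12L)$ of $P$ has*

$$
\ell(P')\ \ge\ \frac{\delta(P)^2}{2400\,L}.
$$

The constants do not depend on $d$, on bounds for the density, or on the dependence between the variables.

*Proof.* **Step 1: clearing part of the sample space.** Extend $\mathbf K$ by continuity to all root densities, allowing zeros. For any root densities $s,\sigma$ we have $\|\mathbf K_s\sigma\|=\|(\mathbf K_s-\mathbf K_\sigma)\sigma\|\le\sqrt2L$. Splitting a vector into its positive and negative parts gives $\|\mathbf K_s\|\le2L$. Hence $\delta(P)\le2L$, and the second claim follows from (7) with $r=\delta(P)/(12L)$.

By Lemma 12, every root density $s'$ in the ball, with or without zeros, satisfies

$$
|\langle\mathbf K_{s'}u,w\rangle|\le\epsilon\|u\|\|w\|
\qquad\text{for }u\in H_i(s'),\ w\perp H_i(s'),\ i\le3. \tag{8}
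$$

The same inequality holds after subtracting a multiple of the identity from $\mathbf K_{s'}$.

Let $s$ now be the root density of $P$ conditioned on $[0,\theta]^d$, where $\theta<1$ is so close to one that $\|s-\sqrt p\|<r/2$. We shall find $a\in[-2L,2L]$ such that

$$
\|(\mathbf K_s-aI)u\|\le(6Lr+97\epsilon/r)\|u\|\qquad\text{for }u\in H_i^0(s),\ i\le3. \tag{9}
$$

This implies (7). Indeed, apply (9) to $u=(f-\int fs^2)s$ with $f(x_i)$ bounded, and let $\theta\to1$ along a sequence on which $a$ converges.

Put $J=(\theta,1]$ and $Z_j=\{x:x_j\in J\}$. For a root density $\sigma$ supported in $Z_j$ and $0<t\le r/4$, define

$$
s_t=c\,s+t\,\sigma,\qquad c=\sqrt{1-t^2}.
$$

This is a root density with $\|s_t-s\|\le2t$, so (8) holds at $s_t$. Moreover, $H_j(s_t)=H_j(s)\oplus H_j(\sigma)$.

**Step 2: the metric is nearly scalar on each $Z_j$.** Write $\kappa(v)=\langle\mathbf K_sv,v\rangle$. Let $\sigma_1,\sigma_2$ be root densities supported in $Z_j$, $j\le3$, whose distributions have the same $X_j$ marginal. Form $s_t$ with $\sigma$ proportional to $\sigma_1+\sigma_2$. Then $\sigma_1+\sigma_2\in H_j(s_t)$ and $\sigma_1-\sigma_2\perp H_j(s_t)$. Applying (8) and letting $t\to0$ gives

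$$
|\kappa(\sigma_1)-\kappa(\sigma_2)|\le\epsilon\|\sigma_1+\sigma_2\|\,\|\sigma_1-\sigma_2\|\le2\epsilon .
$$

Let $\sigma_0$ be the root of the uniform density on $J^d$. Set $a=\kappa(\sigma_0)$ and $D=\mathbf K_s-aI$.

Given $\sigma_1$ supported in $Z_j$, let $\sigma_2$ have the same $X_j$ marginal, with the other coordinates independent and uniform on $J$. For $i\le3$ with $i\ne j$, both $\sigma_2$ and $\sigma_0$ are supported in $Z_i$ and have the same $X_i$ marginal. Two comparisons give $|\kappa(\sigma_1)-a|\le4\epsilon$.

The quadratic form $q(v)=\langle Dv,v\rangle$ therefore satisfies $|q(v)|\le4\epsilon\|v\|^2$ for $v\ge0$ supported in $Z_j$. For signed $v$, use $q(v)=2q(v_+)+2q(v_-)-q(|v|)$. By polarization,

$$
|\langle Du,v\rangle|\le12\epsilon\|u\|\|v\|\qquad\text{for }u,v\text{ supported in }Z_j. \tag{10}
$$

**Step 3: a rare event on which one variable reveals another.** Fix $t=r/4$ and put $\rho=Lt+\epsilon/t$. Abbreviate $\Pi_i=\Pi_i^s$ and $H_i^0=H_i^0(s)$. Since $Ds=-as$, the operator $D_i=\Pi_iD|_{H_i^0}$ maps $H_i^0$ into itself, and it is self-adjoint. We claim that, for $\{i,j,k\}=\{1,2,3\}$, $u\in H_i^0$ and $v\in H_k^0$,

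$$
\|D_iu\|\le6\rho\Big(\|u\|+\|v\|+t^{-1}\|\Pi_j(u+v)\|\Big). \tag{11}
$$

Write $u=f(x_i)s$ and $v=h(x_k)s$. Put $n=\|u\|+\|v\|$ and $y=\Pi_j(u+v)$. Let $\phi(x_i)$ take finitely many values, with $\phi s$ a unit vector in $H_i^0$. Assign disjoint subintervals of $J$ to these values.

Let $\sigma$ be the root density of the following distribution. The variables $X_i$ and $X_k$ are independent and have the same marginals as under $s$. Given them, $X_j$ is uniform on the interval assigned to $\phi(X_i)$. Any remaining coordinates are independent and uniform.

On the support of $\sigma$, the function $\phi$ is also a function of $x_j$. So the unit vector $w=\phi\sigma$ satisfies

$$
w\in H_j(s_t),\qquad \Pi_i^{s_t}w=t\,\phi s_t,\qquad \Pi_k^{s_t}w=0 .
$$

Let $D'=\mathbf K_{s_t}-aI$, so that $\|D'-D\|\le2Lt$. We estimate $M=\langle D'((f+h)s_t),w\rangle$ in two ways. The last two identities and (8) give

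$$
\big|M-t\langle D'(fs_t),\phi s_t\rangle\big|\le\epsilon n. \tag{12}
$$

For the second estimate, decompose

$$
(f+h)s_t=c\,(u+v-y)+c\,y+t\,(f+h)\sigma .
$$

The three terms contribute to $M$ as follows.

- The first is orthogonal to $H_j(s_t)$. By (8) at $s_t$, it contributes at most $\epsilon n$.
- The second lies in $H_j(s)$, to which $w$ is orthogonal. By (8) at $s$, it contributes at most $(\epsilon+2Lt)\|y\|$.
- The third is supported in $Z_j$. By (10), it contributes at most $t(12\epsilon+2Lt)n$.

Since $t\le\frac14$,

$$
|M|\le(\epsilon+2Lt)\|y\|+(4\epsilon+2Lt^2)\,n. \tag{13}
$$

Finally, replace $D'$ by $D$ in $\langle D'(fs_t),\phi s_t\rangle$ and expand $s_t=cs+t\sigma$. Each cross term is at most $t\epsilon\|u\|$ by (8), and the term in $t^2$ is at most $12t^2\epsilon\|u\|$ by (10). Therefore

$$
\big|\langle D'(fs_t),\phi s_t\rangle-c^2\langle Du,\phi s\rangle\big|\le(2Lt+2\epsilon)\|u\|. \tag{14}
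$$

Combining (12)–(14),

$$
c^2|\langle Du,\phi s\rangle|
\le\Big(\frac\epsilon t+2L\Big)\|y\|+\Big(\frac{5\epsilon}t+2\epsilon+4Lt\Big)n
\le\frac{2\rho}t\|y\|+\frac{11}2\rho\,n .
$$

Here $c^2\ge15/16$, and the vectors $\phi s$ are dense in the unit sphere of $H_i^0$. This proves (11).

**Step 4: conclusion.** Define $T_{ji}=t^{-1}\Pi_j:H_i^0\to H_j^0$, so that $T_{ji}^*=T_{ij}$. For $u\in H_i^0$,

$$
D_j\Pi_ju-\Pi_jD_iu=\Pi_j(I-\Pi_i)Du-\Pi_jD(I-\Pi_j)u .
$$

By (8), it follows that $\|D_jT_{ji}-T_{ji}D_i\|\le2\epsilon/t\le6\rho$. Together with (11), this verifies the hypotheses of Lemma 13 with $\gamma=6\rho$. Hence $\|D_i\|\le24\rho$ for each $i$.

One more use of (8) gives $\|Du\|\le(24\rho+\epsilon)\|u\|$ on $H_i^0$. Since $t=r/4$ and $r\le1$, this implies (9). $\square$

## 5. Examples

The gradient operators below all lie between $\frac12I$ and $2I$ on $L^2_0(P)$. The first three satisfy Assumption 2. This follows from (2) and from the fact that the $L^2(P)$ projection onto a fixed closed subspace is norm continuous in $p$.

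To show that a family is not rigid, it is enough to find a ceteris paribus operator that is not a multiple of the identity on the centered functions of some group. Some centered polynomial is then not an eigenvector, and its moment is a control with $S\ne\Lambda$ for a suitable target.

**5.1 A common variable.** Suppose $i$ belongs to every group. Take (2) with $w=1+x_i$. This operator preserves $V_A$ whenever $i\in A$. It sends $x_i$ to a quadratic polynomial, so the influence function of the mean of $X_i$ is not an eigenvector.

**5.2 Two disjoint groups.** For orthogonal projections $E_A,E_B$, the operator $(E_A-E_B)^2$ commutes with both and lies between $0$ and $I$. This classical fact (see [13]) follows by expanding the square. Hence

$$
K_P=I-E_\emptyset-\tfrac12(E_A-E_B)^2
$$

is ceteris paribus for $A$ and $B$. For centered $f\in V_A$ it gives $K_Pf=\frac12(f+E_AE_Bf)$. On these functions $E_AE_B$ is compact, because the density is bounded away from zero and infinity. It is nonzero whenever $X_A$ and $X_B$ are dependent, and is then not a multiple of the identity. This metric gives a discount to changes in $X_A$ that are predictable from $X_B$.

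**5.3 A disconnected family.** If $A,B$ are adjacent and $C$ lies in another component, then $C$ either contains both or is contained in both. The components are therefore linearly ordered by inclusion of their members.

Let $V$ be the closed span of the spaces $V_A$ in the lowest component, and let $\Pi_V$ be the $L^2(P)$ projection onto it. Set

$$
K_P=I+\Pi_V-2E_\emptyset .
$$

This operator preserves each $V_A$ in the lowest component. It also preserves $V_C$ for every other group $C$, since $V\subset V_C$. The inclusion is strict, because $\prod_{i\in C}(x_i-\frac12)$ is orthogonal to $V$ in $L^2(dx)$. Thus $K_P$ has both eigenvalues $1$ and $2$ on the centered functions in $V_C$.

**5.4 Sharpness of the lower bound.** Let $b=\operatorname{sign}(x_1-\frac12)$ and $e_s=(b-Pb)s$. For $0<\eta\le1$ define

$$
\mathbf K_s=I-s\otimes s+\big(\eta-\|s-1\|\big)_+\,e_s\otimes e_s .
$$

We have $\|e_s\|\le1$ and $\|e_s-e_{s'}\|\le4\|s-s'\|$. So Assumption 9 holds with $L=11$ for all $\eta$.

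There is no leakage for $X_1$. For $i=2,3$, put $\mu=[p]_i^{1/2}$. Since $[b]_i=0$, the Cauchy–Schwarz and triangle inequalities at fixed $x_i$ give

$$
\mu\,|E_ib|=\frac{\big|[b(s^2-\mu^2)]_i\big|}{\mu}\le2\,[(s-\mu)^2]_i^{1/2}\le4\,[(s-1)^2]_i^{1/2}.
$$

Hence $\|\Pi_i^se_s\|\le\|E_ib\|_P\le4\|s-1\|$, and at every $P$,

$$
\ell(P)\le4\|s-1\|\big(\eta-\|s-1\|\big)_+\le\eta^2 .
$$

At the uniform distribution, $K_P$ has eigenvalues $1$ and $1+\eta$ on the centered functions of $x_1$, so $\delta=\eta/2$. The gap shows up in the sensitivities. Let $b'(x_1)$ take the values $\pm1$ and be orthogonal to $1$ and $b$. For $\nu=P[b+b']$ and $\psi=P[b-b']$ we get

$$
\Lambda(\psi,\nu)=0,\qquad S(\psi,\nu)=\frac{\eta}{2+\eta}.
$$

Thus the exponent $2$ in Theorem 10 cannot be lowered.

## 6. Appendix

**6.1 Polynomial probes.**

**Lemma 11.** *For each $m\ge0$ there are polynomials $\xi,\xi^*$ that satisfy (4) for all polynomials $b$ of degree at most $m$.*

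*Proof.* Let $F$ be the space of such $b$, and let $\xi$ be the Legendre polynomial of degree $m+1$ on $[0,1]$. Comparing degrees shows that $F\cap\xi F=\{0\}$. Take for $\xi^*$ the Riesz representer, in $F+\xi F\subset L^2[0,1]$, of the functional $b+\xi b'\mapsto\int b'$. $\square$

**6.2 Densities with zeros.**

**Lemma 12.** *Suppose Assumption 9 holds and $\ell\le\epsilon$ at the positive densities in an open Hellinger ball. Then (8) holds at every root density $s$ in that ball.*

*Proof.* It suffices to take $u=fs$ with $f(x_i)$ bounded. Let $w\perp H_i(s)$, so that $[ws]_i=0$. Choose $j\ne i$ and put

$$
q_n=nx_j^{n-1},\qquad s_n^2=(1-\tfrac1n)s^2+\tfrac1nq_n .
$$

Then $s_n$ is positive almost everywhere, $s_n\to s$ in $L^2$, and

$$
\|\Pi_i^{s_n}w\|^2=\int\frac{[ws_n]_i^2}{[s_n^2]_i}\,dx_i .
$$

The integrand is at most $[w^2]_i$. Where $[s^2]_i>0$, it tends to zero because $[(s_n-s)^2]_i\le([s^2]_i+1)/n$. Where $[s^2]_i=0$, it equals $[w\sqrt{q_n}]_i^2$, which tends to zero because $\sqrt{q_n}\to0$ weakly in the remaining coordinates. By dominated convergence, $\Pi_i^{s_n}w\to0$. Now pass to the limit in

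$$
|\langle\mathbf K_{s_n}(fs_n),w\rangle|\le\epsilon\|fs_n\|\|w\|+\|\mathbf K_{s_n}(fs_n)\|\,\|\Pi_i^{s_n}w\|. \qquad\square
$$

**6.3 Three almost intertwined operators.** The next bound does not depend on the norms of the $T_{ji}$, which can be of order $1/t$ in Section 4. This is what yields the sharp exponent. The device of estimating a self-adjoint operator in an auxiliary norm is taken from Lax (1954) [14].

**Lemma 13.** *Let $D_i$ be bounded self-adjoint operators on Hilbert spaces $H_i$, $i=1,2,3$. For $i\ne j$, let $T_{ji}=T_{ij}^*:H_i\to H_j$ be bounded. Suppose that for some $\gamma>0$, all $\{i,j,k\}=\{1,2,3\}$, and all $u\in H_i$, $v\in H_k$,*

$$
\|D_jT_{ji}-T_{ji}D_i\|\le\gamma,
\qquad
\|D_iu\|\le\gamma\big(\|u\|+\|v\|+\|T_{ji}u+T_{jk}v\|\big).
$$

*Then $\|D_j\|\le4\gamma$ for each $j$.*

*Proof.* Rescale the $D_i$ so that $\gamma=1$, and fix $j$. For $i\ne j$, define an equivalent norm on $H_j$ by

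$$
N_i(y)=\inf\{\|u\|+\|e\|:\ y=T_{ji}u+e\}.
$$

Its dual norm is $\max(\|z\|,\|T_{ij}z\|)$. The second hypothesis, with $i$ and $j$ exchanged and $v=0$, gives $\|D_jz\|\le\|z\|+\|T_{ij}z\|$. By duality, $N_i(D_je)\le2\|e\|$ for all $e\in H_j$.

Take any two representations $y=T_{ji}u+e=T_{jk}v+e'$. The second hypothesis for the pair $(u,-v)$ gives

$$
\|D_iu\|\le\|u\|+\|e\|+\|v\|+\|e'\|.
$$

From the decomposition $D_jy=T_{ji}D_iu+(D_jT_{ji}-T_{ji}D_i)u+D_je$ we obtain

$$
N_i(D_jy)\le\|D_iu\|+\|u\|+2\|e\| .
$$

Taking infima over the two representations yields $N_i(D_jy)\le3N_i(y)+N_k(y)$. The same holds with $i$ and $k$ exchanged. So $N=N_i+N_k$ satisfies $N(D_jy)\le4N(y)$.

Since $N$ is equivalent to the Hilbert norm, $\|D_j^n\|\le C4^n$ for some finite $C$ and all $n$. Self-adjointness gives $\|D_j^n\|=\|D_j\|^n$. Take $n$th roots and let $n\to\infty$. $\square$

## References

[1] I. Andrews, M. Gentzkow and J. M. Shapiro. Measuring the sensitivity of parameter estimates to estimation moments. *Quarterly Journal of Economics* 132 (2017).

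[2] N. Ay, J. Jost, H. V. Lê and L. Schwachhöfer. Information geometry and sufficient statistics. *Probability Theory and Related Fields* 162 (2015).

[3] N. Ay, J. van Oostrum and A. Datar. On the natural gradient of the evidence lower bound. *Journal of Machine Learning Research* 26 (2025).

[4] M. Bauer, M. Bruveris and P. W. Michor. Uniqueness of the Fisher–Rao metric on the space of smooth densities. *Bulletin of the London Mathematical Society* 48 (2016).

[5] V. M. Bondarenko, V. Futorny, T. Klimchuk, V. V. Sergeichuk and K. Yusenko. Systems of subspaces of a unitary space. *Linear Algebra and its Applications* 438 (2013).

[6] N. N. Chentsov. *Statistical Decision Rules and Optimal Inference.* American Mathematical Society, 1982.

[7] V. Chernozhukov, I. Fernández-Val and B. Melly. Inference on counterfactual distributions. *Econometrica* 81 (2013).

[8] C. Davis. Generators of the ring of bounded operators. *Proceedings of the American Mathematical Society* 6 (1955).

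[9] P. Diaconis and S. L. Zabell. Updating subjective probability. *Journal of the American Statistical Association* 77 (1982).

[10] J. DiNardo, N. M. Fortin and T. Lemieux. Labor market institutions and the distribution of wages, 1973–1992: a semiparametric approach. *Econometrica* 64 (1996).

[11] J. G. Dowty. Chentsov's theorem for exponential families. *Information Geometry* 1 (2018).

[12] M. Gentzkow and J. M. Shapiro. Measuring the sensitivity of parameter estimates to sample statistics. Working paper, 2015.

[13] P. R. Halmos. Two subspaces. *Transactions of the American Mathematical Society* 144 (1969).

[14] P. D. Lax. Symmetrizable linear transformations. *Communications on Pure and Applied Mathematics* 7 (1954).

[15] H. V. Lê. The uniqueness of the Fisher metric as information metric. *Annals of the Institute of Statistical Mathematics* 69 (2017).

[16] Y. Mukhin. Sensitivity of regular estimators. arXiv:1805.08883, 2018.

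[17] Y. Mukhin. On counterfactual analysis of differentiable functionals. Working paper, American Economic Association meetings, 2020.

[18] H. Nagaoka. The Fisher metric as a metric on the cotangent bundle. arXiv:2310.13237, 2023.

[19] J. H. Stock. Nonparametric policy analysis. *Journal of the American Statistical Association* 84 (1989).
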